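# AN ENTROPIC ALTERNATING DIRECTION METHOD FOR TRACE-BOUNDED SEMIDEFINITE PROGRAMMING WITH NEARLY OPTIMAL MATRIX–VECTOR COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized, entropic alternating direction method for semidefinite programming (SDP) that computes no eigenvalue decomposition. Each iteration instead sketches the *change* in the primal matrix, using one step of subspace iteration on a block of polylogarithmic average width. Consider an SDP whose data matrices have spectral norm at most one and which has an optimal solution of trace at most one. With high probability, the method returns a positive semidefinite matrix of rank $\tilde O(1/\epsilon)$, in factored form, whose objective excess and individual constraint violations are at most $\epsilon$. It uses $\tilde O(\epsilon^{-3/2})$ matrix–vector products, where $\tilde O$ hides logarithmic factors. The best earlier bound known to us in this setting is $\tilde O(\epsilon^{-5/2})$. We also prove that every randomized algorithm that accesses the data through such products, and returns an explicit solution of this accuracy, needs $\Omega(\epsilon^{-3/2})$ of them in the worst case.

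**Key words.** semidefinite programming, alternating direction method, subspace iteration, matrix–vector complexity

**AMS subject classifications.** 90C06, 90C22, 90C60, 68W20

## 1. Introduction.

This paper concerns the amount of spectral computation needed to solve a semidefinite program (SDP). The alternating direction method of Wen, Goldfarb and Yin [22] decomposes an $n\times n$ matrix at every iteration. In [22, section 3.1] its authors identify this step as a bottleneck. They point out that the matrix often changes little from one iteration to the next, and that standard eigensolvers gain nothing from this. We ask how much can be saved by paying only for the change.

Several approaches reuse spectral information within that method. Warm-started eigensolvers are used in [18], where convergence follows when the projection errors are summable. In [21], one subspace step per iteration tracks a dominant eigenspace inside a polynomial filter, and is reported to suffice in practice. The rank of the solution is identified after finitely many iterations when the limit is strictly complementary [12]. These results do not give a worst-case bound on the total spectral work that is essentially independent of the dimension.

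Such bounds are known for methods based on matrix exponentials. Suppose that the trace of the solution and the spectral norms of the data are at most one, and that each constraint may be violated by $\epsilon$. Mirror-prox [16] takes $\tilde O(1/\epsilon)$ iterations, each with a full eigenvalue decomposition. The methods of [3, 4, 5, 10] use random sketches or approximate eigenvectors instead. With a few vectors per iteration they take $\tilde O(\epsilon^{-2})$ iterations, and the Lanczos method produces each vector with $\tilde O(\epsilon^{-1/2})$ matrix–vector products. The resulting total of $\tilde O(\epsilon^{-5/2})$ products [5] is the best we know with polylogarithmic dependence on the dimensions. The same exponent occurs, under a Euclidean normalization, for the augmented Lagrangian method of [24].

We show that the correct exponent for computing an explicit solution is $3/2$. Our method keeps the $\tilde O(1/\epsilon)$ iteration count while using polylogarithmically many vectors per iteration on average. It needs no strict complementarity, eigenvalue gap or low rank solution. For data with $N$ nonzero entries it can be run in $\tilde O(N\epsilon^{-3/2})$ arithmetic operations. A lower bound for all randomized algorithms shows that both the number of products and the rank of the output are optimal up to logarithmic factors. The method uses relative entropy where [22] uses Euclidean distance, and we make no claim about the Euclidean iteration itself.

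Several ingredients come from earlier work. Primal–dual steps with Bregman distances are analyzed in [6]. Our sketch is the Hutch++ estimator [15], applied to all constraints at once. Sketching differences, and arranging them in a binary tree, are ideas from dynamic trace estimation [8, 23]. Proximal terms centered at older iterates are used for variance reduction in [1, 2], and related multi-point proximal steps are used for matrix games in [13]. Here we use one such term for every dyadic delay. This makes the iterates stable on all time scales simultaneously, which allows the sketching errors to be absorbed.

Section 2 describes the method and proves its convergence. Section 3 counts its cost and treats SDPs with an objective function. The lower bound is proved in section 4.

### 1.1. Preliminaries.

We write $S^n$ for the symmetric $n\times n$ matrices and $\langle A,X\rangle=\mathbf{Tr}(A^\top X)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The unit simplex of $\mathbb R^m$ is $\Delta$, and $\mathbf 1$ is the vector of ones. Functions of vectors act componentwise. The letter $c\ge1$ denotes absolute constants. The notation $\tilde O$ hides powers of $\log(2mn/(\epsilon\delta))$, where $\delta$ is the failure probability. We work in exact real arithmetic, with scalar elementary functions and Gaussian samples available at unit cost.

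For $X,X'\succ0$ the relative entropy is
$$D(X,X'):=\mathbf{Tr}\,(X\log X-X\log X'-X+X').$$
Positive vectors are treated as diagonal matrices. We use the inequalities
$$D(X,X')\ge\frac{\|X-X'\|_*^2}{2(\mathbf{Tr}X+\mathbf{Tr}X')},\qquad \mathbf{Tr}X'\le 2D(X,X')+2\,\mathbf{Tr}X.\tag{1.1}$$
To obtain them, recall that $D(X,X')\ge\sum_iD(\mathbf{Tr}(P_iX),\mathbf{Tr}(P_iX'))$ whenever the orthogonal projectors $P_i$ sum to $I$ [14]. For the first inequality, use the projectors onto the nonnegative and negative eigenspaces of $X-X'$, the scalar bound $D(a,a')\ge(a-a')^2/(2(a+a'))$, and Cauchy–Schwarz. For the second, use the single projector $I$ and $D(a,a')\ge a'/2-a$.

We also use that $H\mapsto\mathbf{Tr}\,e^H$ is convex and monotone in the semidefinite order.

## 2. An entropic alternating direction method.

### 2.1. A scheme with delayed proximal terms.

We first treat the feasibility problem
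$$\text{find }X\succeq0\quad\text{s.t.}\quad\mathcal A(X)\ge b,\tag{2.1}$$
where $\mathcal A(X):=(\langle A^{(i)},X\rangle)_{i=1}^m$ with $A^{(i)}\in S^n$. The adjoint is $\mathcal A^*(y)=\sum_iy_iA^{(i)}$. The following normalization is in force throughout this section.

**Assumption 2.1.** *For all $i$, $\|A^{(i)}\|_2\le1$ and $|b_i|\le1$. The first constraint is $\mathbf{Tr}X\le1$; that is, $A^{(1)}=-I$ and $b_1=-1$.*

For $X\succeq0$ and $y\in\Delta$ define
$$\operatorname{viol}(X):=\max_i\,(b-\mathcal A(X))_i,\qquad \operatorname{dobj}(y):=b^\top y-\max\{\lambda_{\max}(\mathcal A^*(y)),0\}.$$
We call $X\succeq0$ an *$\epsilon$-solution* if $\operatorname{viol}(X)\le\epsilon$. If $X$ is feasible, then $b^\top y\le\langle\mathcal A^*(y),X\rangle$, so $\operatorname{dobj}(y)\le0$. Hence $\operatorname{dobj}(y)>0$ certifies infeasibility.

The method accesses the data matrices through two operations: a *product* $\mathcal A^*(w)v$, and an *evaluation* $\mathcal A(uv^\top)=(u^\top A^{(i)}v)_{i=1}^m$.

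Our starting point is Algorithm 1 of [22] for minimizing $\langle C,X\rangle$ subject to $\mathcal A(X)=b$, $X\succeq0$. Eliminate its dual slack matrix and subtract $\mu(\mathcal A\mathcal A^*)^{-1}(b-\mathcal A(X^{k-1}))$ from its $k$th multiplier. After the first iteration it becomes
$$y^k-y^{k-1}=\mu(\mathcal A\mathcal A^*)^{-1}(b-\mathcal A(X^{k-1})),\qquad X^k=\Big(X^{k-1}+\tfrac1\mu\big(\mathcal A^*(2y^k-y^{k-1})-C\big)\Big)_+,$$
where $(\cdot)_+$ is the projection onto the positive semidefinite cone. We take the corresponding steps in $\log y$ and $\log X$, and add delayed proximal terms and a small regularization.

Let $\epsilon,\delta\in(0,1)$ and $\Lambda:=\lceil C_0\log(2mn/(\epsilon\delta))\rceil$, where $C_0$ is a sufficiently large absolute constant. Numerical inequalities below are understood to hold for such $C_0$. Set
$$\eta:=\Lambda^{-2},\qquad \nu:=\epsilon\Lambda^{-2},\qquad \kappa:=\Lambda^6,\qquad \zeta:=2^{-\Lambda}.$$
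Let $L$ be the power of two in $[\Lambda^6/\epsilon,\,2\Lambda^6/\epsilon)$, let $\mathcal R:=\{1,2,4,\dots,L\}$, and put $J:=|\mathcal R|$. Then
$$J\le\Lambda,\qquad \Lambda^2\le\eta\nu L\le2\Lambda^2.\tag{2.2}$$

The primal iterate is $X^k:=\exp(\mathcal A^*(w^k))$, and only the vector $w^k\in\mathbb R^m$ is stored. Given an estimate $g^{k-1}$ of $\mathcal A(X^{k-1})$, we compute $y^k$ and then $w^k$ from
$$\sum_{r\in\mathcal R}\frac{\log y^k-\log y^{k-r}}r+\eta\nu\log y^k=\eta(b-g^{k-1})+\lambda_k\mathbf 1,\tag{2.3a}$$
$$\sum_{r\in\mathcal R}\frac{w^k-w^{k-r}}r+\eta\nu w^k=\eta(2y^k-y^{k-1}).\tag{2.3b}$$
The scalar $\lambda_k$ normalizes $y^k$ to lie in $\Delta$. Both equations are solved explicitly.

By (2.3b), $w^k$ is a convex combination of earlier vectors $w^{k-r}$ and $(2y^k-y^{k-1})/\nu$. The bound $\|w^k\|_1\le3/\nu$ is therefore preserved.

### 2.2. Replacing the eigenvalue decomposition.

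By [19, Theorem 4.1], $e^{-x}$ can be approximated within $e^{-t}$ on $[0,a]$ by an explicit polynomial of degree $O(\sqrt{t\max\{a,t\}})$. After a shift and scaling, this gives a polynomial $\pi$ of degree $O(\sqrt{\Lambda/\nu})$ with
$$|\pi(x)-e^x|\le\zeta/n\qquad\text{for }-3/\nu\le x\le\Lambda.$$
Put $\tilde X^k:=\pi(\mathcal A^*(w^k))$. Multiplying a vector by $\tilde X^k$ takes $\deg\pi$ products, and
$$\|\tilde X^k-X^k\|_*\le\zeta\quad\text{whenever}\quad\mathbf{Tr}X^k\le e^\Lambda.\tag{2.4}$$

The next procedure estimates $\mathcal A(M)$ for a matrix $M\in S^n$ that is available only through multiplication. We call $p$ its *width*.

> **Algorithm 1:** $\mathrm{EST}(M,p)$
>
> 1. If $2p>n$, set $Q=I$. Otherwise draw a standard Gaussian $\Omega\in\mathbb R^{n\times2p}$ and let $Q$ be an orthonormal basis of the range of $M\Omega$.
> 2. Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_p\in\mathbb R^n$.
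> 3. Return $\mathcal A\big(Q(MQ)^\top\big)+\frac1p\sum_{l=1}^p\mathcal A\big(\omega_l\,((I-QQ^\top)M\omega_l)^\top\big)$.

Let $\ell(k)$ be the largest power of two dividing $k$. We obtain $g^k$ by correcting the estimate made $\ell(k)$ iterations earlier. Each call to Algorithm 1 uses fresh randomness.

> **Algorithm 2:** Entropic alternating direction method
>
> Set $y^0=\mathbf 1/m$ and $w^0=(\log n,0,\dots,0)^\top$, so that $X^0=I/n$. Set $g^0=\mathrm{EST}(\tilde X^0,\kappa L)$.
>
> Repeat the following *epoch* $\Lambda$ times.
>
> - **S1.** Set $(y^k,w^k)=(y^0,w^0)$ for $k<0$.
> - **S2.** For $k=1,\dots,L$, compute $y^k$ and $w^k$ from (2.3). If $k<L$, set
> $$g^k=g^{k-\ell(k)}+\mathrm{EST}\big(\tilde X^k-\tilde X^{k-\ell(k)},\ \kappa\,\ell(k)\big).$$
> - **S3.** Set $w^+=\frac1L\sum_{k=1}^Lw^k$, and let $y^+\in\Delta$ be proportional to $\exp(\frac1L\sum_{k=1}^L\log y^k)$. Set $g^+=g^0+\mathrm{EST}(\tilde X^+-\tilde X^0,\kappa L)$. Replace $(y^0,w^0,g^0)$ by $(y^+,w^+,g^+)$.
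>
> Let $R=\pi(\mathcal A^*(w^0)/2)$. Obtain $Q$ from step 1 of Algorithm 1 with $M=R^2$ and $p=L$. Draw a standard Gaussian $G\in\mathbb R^{n\times L}$. Return
> $$y=y^0,\qquad Z=R\,\big(\,Q,\ \ L^{-1/2}(I-QQ^\top)G\,\big).$$

**Remark 2.2.** The design has the following motivation. The correction made at iteration $k$ is used $\ell(k)$ times, and its error is of order $\|X^k-X^{k-\ell(k)}\|_*/(\kappa\ell(k))$. Its accumulated effect is thus a small multiple of the change itself. The delays in (2.3) make the squares of these changes summable. Meanwhile the average of $\ell(k)$ over an epoch is only $O(\log L)$.

### 2.3. Convergence analysis of Algorithm 2.

We begin with the estimation errors. Say that a real random variable $\xi$ has *scale* $\sigma$ if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2}$ for all $|\lambda|\le1/\sigma$. It then also has every larger scale.

For a standard Gaussian scalar $x$, we have $\mathbb Ee^{\lambda(x^2-1)}\le e^{2\lambda^2}$ when $|\lambda|\le1/4$. Diagonalizing the symmetric part of a square matrix $E$ therefore shows that
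$$\frac1p\sum_{l=1}^p\omega_l^\top E\omega_l-\mathbf{Tr}E\quad\text{has scale}\quad\frac{4\|E\|_F}{\sqrt p}.\tag{2.5}$$

**Lemma 2.3.** *Let $p\ge4$. Except with probability $ce^{-p}$, step 1 of Algorithm 1 gives*
$$\|(I-QQ^\top)M\|_F\le c\|M\|_*/\sqrt p.\tag{2.6}$$
*Conditional on such a $Q$, for every $u\in\mathbb R^m$ the variable $\langle u,\mathrm{EST}(M,p)-\mathcal A(M)\rangle$ has scale $c\|u\|_1\|M\|_*/p$.*

*Proof.* We may assume $2p\le n$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$. The range finder bound [11, Theorem 10.7], with target rank and oversampling both equal to $p$, gives
$$\|(I-QQ^\top)M\|_F\le c\Big(\sum_{j>p}\sigma_j^2\Big)^{1/2}$$
except with probability $ce^{-p}$. The sum is at most $\sigma_{p+1}\|M\|_*\le\|M\|_*^2/p$, which proves (2.6). For the second assertion, apply (2.5) to $E=\mathcal A^*(u)(I-QQ^\top)M$ and use $\|\mathcal A^*(u)\|_2\le\|u\|_1$. □

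For a call $\mathrm{EST}(M,\kappa\ell)$, define its normalized error and its size by
$$\chi:=\eta\ell\,\big(\mathrm{EST}(M,\kappa\ell)-\mathcal A(M)\big),\qquad s:=\eta\|M\|_*+\zeta.$$
Within an epoch, $\chi_j$ and $s_j$ refer to the call that defines $g^j$, for $1\le j<L$. Put
$$u_j:=\frac1{\ell(j)}\sum_{j-\ell(j)<k\le j}y^k-y^0.$$
This vector is determined before that call is made.

**Lemma 2.4.** *With probability at least $1-\delta/2$, every call with $s\le\Lambda^2$ satisfies*
$$\|\chi\|_\infty\le\Lambda^{-4}s,\tag{2.7}$$
*and, in every epoch and for every $\tau\le L$ such that $s_j\le\Lambda^2$ for all $j<\tau$,*
$$\Big\|\sum_{j<\tau}\chi_j\Big\|_\infty\le\Lambda^{-4}\Big(\sum_{j<\tau}s_j^2\Big)^{1/2},\qquad
\Big|\sum_{j<\tau}\langle\chi_j,u_j\rangle\Big|\le\Lambda^{-4}\Big(\sum_{j<\tau}s_j^2(\|u_j\|_1+\zeta)^2\Big)^{1/2}.\tag{2.8}$$

*Proof.* Consider adapted variables $\xi_j$ that have, conditionally on the past, predictable scales $\sigma_j$. Put $V_t:=(\sum_{j\le t}\sigma_j^2)^{1/2}$. Fix $v>0$ and stop just before $V_t$ exceeds $v$. The stopped processes $\exp(\pm\sum_{j\le t}\xi_j/v-V_t^2/v^2)$ are nonnegative supermartingales. By the maximal inequality, except with probability $2e^{-\Lambda}$,
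$$\Big|\sum_{j\le t}\xi_j\Big|\le(\Lambda+1)v\qquad\text{whenever }V_t\le v.$$
Let $v$ range over powers of two. Except with probability $c\Lambda e^{-\Lambda}$, we obtain
$$\Big|\sum_{j\le t}\xi_j\Big|\le4\Lambda V_t\qquad\text{whenever }2^{-3\Lambda}\le V_t\le2^{3\Lambda}.\tag{2.9}$$

For the analysis, replace $\chi$ by zero in any call where (2.6) fails. By Lemma 2.3, each coordinate of $\chi$ then has conditional scale $cs/\kappa$, and $\langle\chi_j,u_j\rangle$ has conditional scale $cs_j(\|u_j\|_1+\zeta)/\kappa$.

Apply (2.9) to each coordinate of each single call, and to the $m+1$ sums in (2.8) for each epoch. Since $\zeta\le s\le\Lambda^2$ and $\|u_j\|_1\le2$, all relevant nonempty sums lie in the range of (2.9). Also $4c\Lambda/\kappa\le\Lambda^{-4}$.

The number of exceptional events, including failures of (2.6), is $O(m\Lambda L)$. Their total probability is at most $cm\Lambda^2Le^{-\Lambda}\le\delta/2$. □

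Next we introduce the points with which the iterates will be compared. They solve regularized problems with slightly perturbed right-hand sides. For pairs $z=(y,X)$ and $z'=(y',X')$, write $D(z,z'):=D(y,y')+D(X,X')$.

**Lemma 2.5.** *For every $e^*\in\mathbb R^m$ with $\|e^*\|_\infty\le\nu$, there is a pair $z(e^*)=(y^*,X^*)$, with $0<y^*\in\Delta$ and $X^*\succ0$, such that*
$$\nu\log y^*=b-e^*-\mathcal A(X^*)+\lambda\mathbf 1,\qquad \nu\log X^*=\mathcal A^*(y^*)\tag{2.10}$$
*for some scalar $\lambda$. Moreover,*
$$\mathbf{Tr}X^*\le3,\qquad D\big(z(e^*),(\mathbf 1/m,I/n)\big)\le\Lambda,\qquad \operatorname{viol}(X^*)\le\operatorname{dobj}(y^*)+\nu\Lambda.$$

*Proof.* Let $X^*$ minimize over $X\succeq0$ the coercive convex function
$$f(X):=\nu\log\sum_i\exp\big((b-e^*-\mathcal A(X))_i/\nu\big)+\nu\,\mathbf{Tr}(X\log X-X).$$
The entropy has infinite slope at the boundary of the cone, so $X^*\succ0$. Define $y^*$ by the first equation in (2.10). The second equation is then $\nabla f(X^*)=0$.

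Put $t=\mathbf{Tr}X^*$, so that $\mathbf{Tr}(X^*\log X^*)\ge t\log(t/n)$. If $t>3$, the term $i=1$ gives
$$f(X^*)\ge t(1-\nu\log n)-1-\nu>1+\nu+\nu\log m\ge f(0),$$
a contradiction. Thus $t\le3$. The relative entropy in the statement is then at most $\log m+3\log(3n)+1\le\Lambda$.

The first equation in (2.10) gives
$$\operatorname{viol}(X^*)\le\langle y^*,b-\mathcal A(X^*)\rangle+\nu\log m+2\nu.$$
The second gives $\langle y^*,\mathcal A(X^*)\rangle\ge-\nu(1+3\log n)$ and $\lambda_{\max}(\mathcal A^*(y^*))\le\nu\log3$. These three inequalities prove the last assertion. □

Define a trace threshold and a norm on pairs by
$$B:=\frac1{16\eta^2}=\frac{\Lambda^4}{16},\qquad |z|^2:=\tfrac12\|y\|_1^2+2\eta^2\|X\|_*^2.$$
By Assumption 2.1 and (1.1),
$$\eta\,|\langle y,\mathcal A(X)\rangle|\le\tfrac12|z|^2,\qquad |z-z'|^2\le D(z,z').\tag{2.11}$$
The first inequality holds for every pair $z$. The second holds for positive pairs whose vectors lie in $\Delta$ and whose matrices have trace at most $2B$.

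The following chaining argument passes from the delayed differences in (2.3) to the differences that Algorithm 2 estimates.

**Lemma 2.6.** *Let $1\le\tau\le L$ and let $z^k=z^0$ for $k<0$. If $\sum_{k=1}^\tau\sum_{r\in\mathcal R}|z^k-z^{k-r}|^2/r\le\Gamma$, then*
$$\sum_{j=1}^\tau|z^j-z^{j-\ell(j)}|^2\le J^2\Gamma,\qquad \max_{k\le\tau}|z^k-z^0|^2\le J^3\Gamma.$$

*Proof.* Let $\bar z_{j,r}$ be the average of $z^k$ over $j-r<k\le j$, and put $d_{j,r}:=\bar z_{j,r}-\bar z_{j-r,r}$. Convexity gives
$$|d_{j,r}|^2\le\sum_{j-r<k\le j}\frac{|z^k-z^{k-r}|^2}r.\tag{2.12}$$
Since $\bar z_{j,r}-\bar z_{j,2r}=d_{j,r}/2$, for each $\ell\in\mathcal R$ we have
$$z^j-z^{j-\ell}=d_{j,\ell}+\frac12\sum_{r\in\mathcal R,\ r<\ell}(d_{j,r}-d_{j-\ell,r}).$$
The squared coefficients on the right sum to at most $J$. The bounds (2.12) for its terms involve disjoint sets of pairs $(k,r)$. By Cauchy–Schwarz,
$$|z^j-z^{j-\ell}|^2\le J\sum_{j-2\ell<k\le j}\ \sum_{r\in\mathcal R}\frac{|z^k-z^{k-r}|^2}r.$$
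Indices $j$ with $\ell(j)=\ell$ are spaced $2\ell$ apart, so together they contribute at most $J\Gamma$. Summing over $\ell$ proves the first bound.

At most $J$ steps of the form $j\mapsto j-\ell(j)$ lead from $k$ to $0$. The second bound follows from the first by Cauchy–Schwarz. □

We can now analyze one epoch. Write $z^k=(y^k,X^k)$, and let $e:=g^0-\mathcal A(\tilde X^0)$ be the error with which the epoch starts. The next lemma holds for all $e^*$ simultaneously, so $e^*$ may depend on the entire run.

**Lemma 2.7.** *Suppose that the event of Lemma 2.4 occurs. Let $1\le\tau\le L$, and suppose that $\mathbf{Tr}X^k\le2B$ for $0\le k\le\tau$. For $\|e^*\|_\infty\le\nu$, put $\Phi_k:=D(z(e^*),z^k)$ and $\beta:=\|e-e^*\|_\infty+\zeta$. Then*
$$\Phi_\tau+\eta\nu\sum_{k=1}^\tau\Phi_k\le4J\Phi_0+4L\eta\beta^2/\nu.\tag{2.13}$$
*If $\tau=L$, the pair $z^+$ produced in S3 satisfies*
$$D(z(e^*),z^+)\le\Phi_0/8+4\beta^2/\nu^2.\tag{2.14}$$

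*Proof.* 1) *The basic inequality.* Put $\hat y^k:=y^k-y^*$, $\hat X^k:=X^k-X^*$ and $[y,X]:=\langle y,\mathcal A(X)\rangle$. Also put
$$\Gamma:=\sum_{k=1}^\tau\sum_{r\in\mathcal R}\frac{D(z^k,z^{k-r})}r,\qquad h^k:=g^k-\mathcal A(X^k)-e^*.$$
Apply $\mathcal A^*$ to (2.3b), and subtract $\eta$ times (2.10) from the two equations (2.3). Take inner products with $\hat y^k$ and $\hat X^k$, respectively, and add. The multiples of $\mathbf 1$ disappear. With $z^*=z(e^*)$, we have
$$\langle\log z^k-\log z^{k-r},z^k-z^*\rangle=\Phi_k-\Phi_{k-r}+D(z^k,z^{k-r}),$$
and $\langle\log z^k-\log z^*,z^k-z^*\rangle\ge\Phi_k$. Therefore
$$\sum_{r\in\mathcal R}\frac{\Phi_k-\Phi_{k-r}+D(z^k,z^{k-r})}r+\eta\nu\Phi_k\le\eta[2\hat y^k-\hat y^{k-1},\hat X^k]-\eta[\hat y^k,\hat X^{k-1}]-\eta\langle\hat y^k,h^{k-1}\rangle.$$
The difference of the two brackets on the right equals
$$[\hat y^k,\hat X^k]-[\hat y^{k-1},\hat X^{k-1}]+[y^k-y^{k-1},X^k-X^{k-1}].$$
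Now sum over $k=1,\dots,\tau$. The sum of $(\Phi_k-\Phi_{k-r})/r$ is at least $-\Phi_0$ for every $r$, and equals $\Phi_\tau-\Phi_0$ for $r=1$. By (2.11), the brackets contribute at most $(\Phi_\tau+\Phi_0+\Gamma)/2$. Hence
$$\frac{\Phi_\tau+\Gamma}2+\eta\nu\sum_{k=1}^\tau\Phi_k\le\Big(J+\frac12\Big)\Phi_0+\eta\,\Big|\sum_{k=1}^\tau\langle\hat y^k,h^{k-1}\rangle\Big|.\tag{2.15}$$

2) *Splitting the error.* Unwinding the recursion in S2 gives
$$h^k=\big(e-e^*+\mathcal A(\tilde X^k-X^k)\big)+\sum_{j\ge1:\ j\le k<j+\ell(j)}\frac{\chi_j}{\eta\,\ell(j)}.$$
By (2.4), the first term has $\ell_\infty$ norm at most $\beta$. Since $\|\hat y^k\|_1^2\le2\Phi_k$, its contribution to (2.15) is at most
$$\frac{\eta\nu}2\sum_{k=1}^\tau\Phi_k+\frac{L\eta\beta^2}\nu.\tag{2.16}$$
The contribution of the second term is at most $|\mathcal N|$, where
$$\mathcal N:=\sum_{j<\tau}\langle\chi_j,\ \hat y^0+u_j+a_j\rangle,\qquad
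a_j:=\frac1{\ell(j)}\Big(\sum_{j<k\le\min\{\tau,\,j+\ell(j)\}}\hat y^k-\sum_{j-\ell(j)<k\le j}\hat y^k\Big).$$

3) *Absorbing $\mathcal N$.* Put $W:=\Gamma+\Phi_0+L\zeta^2$. By (2.4) and the trace bound, $s_j\le\Lambda^2$ and $s_j\le|z^j-z^{j-\ell(j)}|+2\zeta$. Lemma 2.6 applies by (2.11), and gives
$$\Big(\sum_{j<\tau}s_j^2\Big)^{1/2}\le3J\sqrt W,\qquad \rho:=\max_{k\le\tau}\|\hat y^k\|_1\le2J^{3/2}\sqrt W.$$

If $j+\ell(j)\le\tau$, then $a_j$ is the vector part of $d_{j+\ell(j),\ell(j)}$. The bounds (2.12) for these indices involve disjoint sets of pairs $(k,r)$. There are at most $J$ other indices, one for each value of $\ell(j)$, and for them $\|a_j\|_1\le2\rho$. Thus
$$\sum_{j<\tau}\|a_j\|_1^2\le2\Gamma+4J\rho^2\le18J^4W.$$
Apply (2.8) to the terms containing $\hat y^0$ and $u_j$, noting that $\|u_j\|_1\le2\rho$. Apply (2.7) and Cauchy–Schwarz to the terms containing $a_j$. We obtain
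$$|\mathcal N|\le\Lambda^{-4}\cdot3J\sqrt W\,\big(3\rho+\zeta+5J^2\sqrt W\big)\le36\Lambda^{-4}J^3W\le W/4.$$
Substitute this bound and (2.16) into (2.15), and use $\zeta^2\le\eta\beta^2/\nu$. This proves (2.13).

4) *The restart.* The function $D(X^*,e^H)$ is convex in $H$, and $D(y^*,e^a/\mathbf 1^\top e^a)$ is convex in $a\in\mathbb R^m$. Hence $D(z^*,z^+)\le\frac1L\sum_{k=1}^L\Phi_k$. Now (2.14) follows from (2.13) and (2.2). □

It remains to verify the trace bound and to link the epochs. The error inherited by successive epochs does not tend to zero. We handle it by comparing the iterates with the solution of the problem perturbed by its *final* value.

**Theorem 2.8.** *Suppose Assumption 2.1 holds. Algorithm 2 returns $y\in\Delta$ and a matrix $Z$ with at most $3L=\tilde O(1/\epsilon)$ columns. With probability at least $1-\delta$,*
$$\operatorname{viol}(ZZ^\top)\le\operatorname{dobj}(y)+\epsilon.$$
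*In that event, either $ZZ^\top$ is an $\epsilon$-solution of (2.1), or $y$ certifies that (2.1) is infeasible.*

*Proof.* Work on the event of Lemma 2.4. Let $z_{(i)}$ and $e_{(i)}$ be the values of $z^0$ and $e$ after $i$ epochs, for $0\le i\le\Lambda$. By (2.2), (2.4) and (2.7),
$$\|e_{(0)}\|_\infty\le\nu\Lambda^{-6},\qquad \|e_{(i+1)}-e_{(i)}\|_\infty\le\nu\Lambda^{-6}\big(|z_{(i+1)}-z_{(i)}|+2\zeta\big).\tag{2.17}$$
The second bound holds provided the matrices in both pairs have trace at most $B$.

1) *Boundedness.* We prove by induction that $D(z(0),z_{(i)})\le\Lambda$. For $i=0$ this is Lemma 2.5.

Suppose it holds up to index $i<\Lambda$. By (1.1), the corresponding traces are at most $2\Lambda+6\le B$. By (2.11), any two of these pairs are at distance at most $2\sqrt\Lambda$. Thus (2.17) gives $\|e_{(i)}\|_\infty\le\nu/2$. For $e^*=0$, we then have $\beta\le\nu$ in the next epoch.

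Within that epoch, suppose $\mathbf{Tr}X^k\le B$ for all $k<\tau$. By (2.3b), $\log X^\tau$ differs from a convex combination of earlier matrices $\log X^k$ by at most $6\eta$ in spectral norm. Hence $\mathbf{Tr}X^\tau\le e^{6\eta}B\le2B$. Lemma 2.7 now gives $\Phi_\tau\le12\Lambda^2$, and (1.1) improves the trace bound to
$$\mathbf{Tr}X^\tau\le24\Lambda^2+6\le B.$$
All traces in the epoch are therefore at most $B$. By (2.14), $D(z(0),z_{(i+1)})\le\Lambda/8+4\le\Lambda$. This completes the induction, and (2.17) also gives $\|e_{(\Lambda)}\|_\infty\le\nu/2$.

2) *Accuracy of the last pair.* Now take $e^*=e_{(\Lambda)}$ and $z^*=z(e^*)$. Put
$$\phi_i:=D(z^*,z_{(i)}),\qquad \psi_i:=\max_{i\le i'\le\Lambda}\phi_{i'}.$$
By (2.11) and (2.17),
$$\|e_{(i)}-e^*\|_\infty+\zeta\le2\nu\Lambda^{-5}\sqrt{\psi_i}+2\zeta.$$
Hence (2.14) gives $\phi_{i+1}\le\psi_i/4+32\zeta^2/\nu^2$. Since $\psi_i$ is nonincreasing in $i$, it follows that
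$$\psi_{i+1}\le\psi_i/4+32\zeta^2/\nu^2.$$
We have $\psi_0=\max\{\phi_0,\psi_1\}$, and $\phi_0\le\Lambda$ by Lemma 2.5. Therefore $\psi_0\le\Lambda$, and
$$\phi_\Lambda\le4^{-\Lambda}\Lambda+43\zeta^2/\nu^2\le\eta^2\nu^2.$$
Writing $z_{(\Lambda)}=(y,X)$, we conclude from (2.11) that $\|y-y^*\|_1\le\nu$ and $\|X-X^*\|_*\le\nu$.

3) *The factor.* We have $\mathbf{Tr}X\le4$, and the choice of $\pi$ gives $\|R^2-X\|_*\le5\zeta\le\nu$. With $P:=I-QQ^\top$,
$$ZZ^\top-R^2=RP\,(GG^\top/L-I)\,PR.$$
Hölder's inequality for Schatten norms and (2.6) give
$$\|PRA^{(i)}RP\|_F\le\|PR^2P\|_F\le\|PR^2\|_F\le c/\sqrt L.$$
By (2.5), each coordinate of $\mathcal A(ZZ^\top-R^2)$ has scale $c/L$. Thus, except with a further probability $\delta/2$, all these coordinates are at most $c\Lambda/L\le\nu$ in absolute value.

The function $\operatorname{viol}$ is 1-Lipschitz in the nuclear norm, and $\operatorname{dobj}$ is 2-Lipschitz in the $\ell_1$ norm. By Lemma 2.5,
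$$\operatorname{viol}(ZZ^\top)\le\operatorname{viol}(X^*)+3\nu\le\operatorname{dobj}(y)+(\Lambda+5)\nu\le\operatorname{dobj}(y)+\epsilon.\qquad\square$$

## 3. Computational issues.

### 3.1. Cost.

Let $N$ be $m$ plus the total number of nonzero entries in the matrices $A^{(i)}$. Then $N\ge n$, and a product or an evaluation takes $O(N)$ operations.

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 2 performs $\tilde O(1/\epsilon)$ iterations, $\tilde O(1/\epsilon)$ evaluations and $\tilde O(\epsilon^{-3/2})$ products. It takes $\tilde O(N\epsilon^{-3/2}+n\epsilon^{-2})$ arithmetic operations with classical matrix multiplication, and $\tilde O(N\epsilon^{-3/2})$ with fast matrix multiplication.*

*Proof.* There are $\Lambda L$ iterations. A call of width $p$ multiplies at most $5p$ vectors by $M$ and makes at most $3p$ evaluations. Since $\sum_{k\le L}\ell(k)\le JL$, the widths of all calls sum to
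$$O(\Lambda\kappa JL)=O(\Lambda^{14}/\epsilon).$$
Each multiplication by $M$ takes $O(\deg\pi)=O(\Lambda^{3/2}\epsilon^{-1/2})$ products. Forming $Z$ costs no more than a constant number of these calls, and each update (2.3) takes $O(mJ)$ operations.

The remaining work consists of orthonormalization and multiplication by $QQ^\top$. Classically this takes $O(np^2)$ operations per call, and $\tilde O(n\epsilon^{-2})$ in total. Two $p\times p$ matrices can be multiplied in $O(p^{5/2})$ operations [7]. Recursive block Gram–Schmidt, discarding zero columns, then reduces the work to $O(np^{3/2})$ per call, and $\tilde O(n\epsilon^{-3/2})$ in total. □

### 3.2. Objective functions and other constraints.

We next consider the expanded problem of [22],
$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad\mathcal A(X)=b,\quad\mathcal B(X)\ge d,\quad X\succeq0,\quad X\ge0,\tag{3.1}$$
where the last inequality is entrywise. Any of the groups of linear constraints may be absent.

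**Corollary 3.2.** *Suppose that $C$ and all constraint matrices in (3.1) have spectral norm at most one, and that some optimal solution has trace at most a known number $\alpha$. Let $0<\epsilon<\alpha$. Using $\tilde O((\alpha/\epsilon)^{3/2})$ products and evaluations, one can compute a matrix $Z$ with $\tilde O(\alpha/\epsilon)$ columns such that, with probability at least $1-\delta$, the matrix $ZZ^\top$ violates each linear constraint by at most $\epsilon$ and has objective value at most the optimum plus $\epsilon$. The hidden logarithms involve $\alpha/\epsilon$ and the total number of constraints.*

*Proof.* Scale so that $\alpha=1$. Write each equation as two inequalities, and add the constraints $\mathbf{Tr}X\le1$ and $\langle-C,X\rangle\ge-t$ for a parameter $t\in[-1,1]$. Inequalities with right-hand side below $-1$ can be tightened to $-1$, and feasibility excludes right-hand sides above $1$. Assumption 2.1 then holds.

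Apply Theorem 2.8 with tolerance $\epsilon/2$. It either gives an $\epsilon/2$-solution or shows that the optimal value exceeds $t$. The first outcome occurs for $t=1$. Bisect on $t$ until the interval has length at most $\epsilon/2$, dividing $\delta$ among the $O(\log(2/\epsilon))$ runs. □

## 4. A matching lower bound.

We now allow a stronger operation. A *query* at $v\in\mathbb R^n$ returns all the vectors $A^{(1)}v,\dots,A^{(m)}v$. One query simulates either a product or an evaluation. Queries may be adaptive, and all other computation is free.

Our instances force the algorithm to follow $\Omega(1/\epsilon)$ chains, each of length $\Omega(\epsilon^{-1/2})$. Chains of this kind are classical in lower bounds for quadratic minimization [17]. A bound with a similar product form is proved for principal component analysis in [20].

### 4.1. The instances.

Let $\epsilon$ be small and put $\theta:=1/50$. Let $d$ be the power of two in $(\theta/(8\epsilon),\,\theta/(4\epsilon)]$, and set
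$$K:=\lceil\epsilon^{-1/2}\rceil,\qquad M:=\lceil3\epsilon^{-3/2}\rceil,\qquad n_0:=60M^8,\qquad n:=d+n_0.$$
Let $S$ be a Haar-distributed orthogonal matrix of order $n_0$, and let $U$ consist of the first $d$ columns of the identity of that order. Define
$$F:=\big(-K^{-1/2}U,\ \ I-S\big)\in\mathbb R^{n_0\times n},$$
so that $\|F\|_2^2\le5$.

Consider the $d\times d$ Kronecker products of the four matrices
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Each is symmetric or antisymmetric. The symmetric ones, denoted $P_a$, form an orthogonal basis of $S^d$, with $\|P_a\|_2=1$ and $\|P_a\|_F^2=d$.

Writing $X_{00}$ for the leading $d\times d$ block of $X\succeq0$, impose the constraints
$$\mathbf{Tr}X\le1,\qquad\langle F^\top F/5,X\rangle\le\epsilon,\qquad\langle P_a,X_{00}-\theta I/d\rangle=0\ \text{ for all }a.\tag{4.1}$$
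Written as inequalities, these satisfy Assumption 2.1 with $m=O(\epsilon^{-2})$. A query can be answered with one multiplication by $S$ and one by $S^\top$.

**Lemma 4.1.** *The system (4.1) is feasible with probability at least $0.9$. Every $\epsilon$-solution satisfies*
$$\operatorname{rank}X\ge3d/4,\qquad\mathbf{Tr}\,X_{00}^{1/2}\ge\tfrac12\sqrt{\theta d}.$$

*Proof.* For $1\le l\le n_0/2$, the expectation $\mathbb E\,\mathbf{Tr}S^l$ is $0$ or $1$ [9]. By conjugation invariance, $\mathbb ES^l=(\mathbb E\,\mathbf{Tr}S^l/n_0)I$. Hence, for coefficients $|a_l|\le1$,
$$\mathbb E\Big\|\sum_{l=0}^{K-1}a_lS^lU\Big\|_F^2\le d(K+K^2/n_0)\le2dK.$$
Put
$$Y_1:=K^{-1/2}\sum_{l=0}^{K-1}\Big(1-\frac{l+1}K\Big)S^lU,\qquad Y:=\begin{pmatrix}I\\Y_1\end{pmatrix}.$$
Then $FY=-K^{-3/2}\sum_{l=0}^{K-1}S^lU$. By Markov's inequality, with probability at least $0.9$ we have both $\|Y_1\|_F^2\le40d$ and $\|FY\|_F^2\le40d\epsilon$. In that case $(\theta/d)YY^\top$ satisfies (4.1).

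For an $\epsilon$-solution, expansion in the basis $P_a$ gives
$$\|X_{00}-\theta I/d\|_F^2\le d\epsilon^2\le\theta^2/(16d).$$
At most $d/4$ eigenvalues of $X_{00}$ can therefore be smaller than $\theta/(2d)$. Both remaining assertions follow. □

### 4.2. The number of queries.

The next lemma constructs a test matrix that nearly annihilates $(I-S)x$ for every vector $x$ explored so far. Its squared norm grows by only a constant per multiplication.

**Lemma 4.2.** *Consider an adaptive procedure that makes at most $T'\le M$ multiplications by $S$ or $S^\top$. With probability at least $0.9$, there is a matrix $H\in\mathbb R^{n_0\times d}$ such that*
$$\|H\|_F^2\le2d+4T',\qquad\|H^\top U-I\|_2\le2/M,\qquad\|H^\top(I-S)x\|_2\le5M^{-3/2}\|x\|_2,$$
*where the last inequality holds for every vector $x$ that was multiplied by $S$.*

*Proof.* Record the information obtained as pairs $(p_t,q_t)$ with $Sp_t=q_t$, where each of the two families is orthonormal. For a multiplication by $S$, orthogonalize the input against the earlier $p_j$ and normalize it to obtain $p_t$. For a multiplication by $S^\top$, orthogonalize against the earlier $q_j$ to obtain $q_t$. Discard inputs that become zero. Denote the chosen member of the pair by $v_t$ and the returned member by $f_t$.

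By invariance of Haar measure, conditional on the past and on $v_t$, the vector $f_t$ is uniform on the unit sphere of a subspace of dimension at least $n_0/2$. Consider its inner products with the columns of $U$, with $v_j$ for $j\le t$, and with $f_j$ for $j<t$. Over all $t$ there are at most $3M^2$ such inner products. Their squares have total expectation at most $6M^2/n_0=M^{-6}/10$. With probability at least $0.9$, all of them are therefore at most $M^{-3}$ in absolute value. Assume that this is so.

Define
$$H_0:=U,\qquad c_t:=H_{t-1}^\top v_t,\qquad H_t:=H_{t-1}+f_tc_t^\top.$$
We prove by induction that $\|c_t\|_2\le2$. If this holds up to index $t$, expanding the definitions gives, for $j\le t$,
$$\|H_t^\top v_j-c_j\|_2\le\frac2{M^2},\qquad\|H_t^\top f_j-c_j\|_2\le\frac3{M^2},\qquad\Big\|H_t^\top H_t-I-\sum_{j\le t}c_jc_j^\top\Big\|_2\le\frac8M.\tag{4.2}$$
The vector $v_{t+1}$ extends one of the two orthonormal families. Call that family $(o_j)_{j\le t}$; each $o_j$ is either $v_j$ or $f_j$. Bessel's inequality and (4.2) give
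$$c_{t+1}c_{t+1}^\top\preceq H_t^\top H_t-\sum_{j\le t}(H_t^\top o_j)(H_t^\top o_j)^\top\preceq(1+23/M)\,I.$$
This completes the induction.

Let $H$ be the last matrix $H_t$. The bound on $\|H\|_F$ follows by taking the trace in the last inequality of (4.2). The second bound follows from $H^\top U-I=\sum_jc_jf_j^\top U$. Finally, (4.2) gives $\|H^\top(I-S)p_j\|_2\le5/M^2$ for every $j$. Each $x$ in the statement lies in the span of the at most $M$ orthonormal vectors $p_j$, which proves the third bound. □

**Theorem 4.3.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $0<\epsilon<\epsilon_0$ there are dimensions $m=O(\epsilon^{-2})$ and $n=O(\epsilon^{-12})$ such that:*

1. *If a randomized algorithm makes at most $T$ queries and, on every feasible instance of this size satisfying Assumption 2.1, returns an explicit $\epsilon$-solution with probability at least $2/3$, then $T\ge c_0\epsilon^{-3/2}$. The output may be given by its entries or by a factor.*
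2. *On some such instance, every $\epsilon$-solution has rank at least $c_0/\epsilon$.*

*Proof.* Statement 2 follows from Lemma 4.1. For statement 1 we may assume $T\le\epsilon^{-3/2}$.

Run the algorithm on (4.1). If its output $X$ is positive semidefinite, let $X_{10}$ be the block below $X_{00}$ and put
$$Z_0:=X_{00}^{1/2},\qquad Z_1:=X_{10}Z_0^\dagger,\qquad Z:=\begin{pmatrix}Z_0\\Z_1\end{pmatrix},$$
where $\dagger$ denotes the pseudoinverse. The Schur complement shows that $X\succeq ZZ^\top$. Multiply the $d$ columns of $Z_1$ by $S$. The whole procedure then makes at most $T':=2T+d\le M$ multiplications by $S$ or $S^\top$.

With probability at least $0.9\cdot\frac23-0.1>0$, the output is an $\epsilon$-solution and the conclusion of Lemma 4.2 holds. In that case $\|Z_1\|_F^2\le2$ and $\|FZ\|_F^2\le10\epsilon$. For small $\epsilon$, Lemmas 4.1 and 4.2 give
$$-\langle H,FZ\rangle=K^{-1/2}\,\mathbf{Tr}(H^\top UZ_0)-\mathbf{Tr}\big(H^\top(I-S)Z_1\big)\ge\frac{1-2/M}2\sqrt{\frac{\theta d}K}-\frac{8\sqrt d}{M^{3/2}}\ge\frac14\sqrt{\frac{\theta d}K}.$$
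By Cauchy–Schwarz,
$$\frac{\theta d}{16K}\le\|H\|_F^2\,\|FZ\|_F^2\le10\epsilon\,(6d+8T).$$
Since $K\le2\epsilon^{-1/2}$, this gives $8T\ge d\,(\theta\epsilon^{-1/2}/320-6)$. The bound $d>\theta/(8\epsilon)$ completes the proof. □

The dimensions in Theorem 4.3 are polynomial in $1/\epsilon$. On instances of this size, Theorems 2.8 and 3.1 therefore match both lower bounds up to powers of $\log(1/\epsilon)$.

## 5. Conclusion.

Under the trace and spectral norm normalization of Assumption 2.1, the matrix–vector complexity of computing an explicit $\epsilon$-solution of an SDP is $\epsilon^{-3/2}$, up to logarithmic factors. An entropic alternating direction method attains this bound by sketching only the changes in its iterates.

The logarithmic factors in our analysis are large, and we have not tested the method numerically. For combinatorial relaxations, the accuracy required in this normalization may also depend on the problem size. Two questions remain open here: whether a Euclidean iteration such as that of [22] admits a comparable saving, and whether the optimal value alone can be estimated with fewer products.
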